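# Exact Finite Reduction versus Convergence Rates for Dilating Cones, with an Application to $L^p$-constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conical regularization replaces the constraint cone of a least-squares problem by a family of dilating cones. We ask whether a family can reduce the regularized problems exactly to finitely many linear constraints from a fixed countable list, and still converge at some rate whenever a Lagrange multiplier exists. For a normal cone, we show that this forces the constraint space to be separable and isomorphically polyhedral. We prove the converse for cones with a bounded base, positive cones of unconditional bases and positive cones of $C(X)$ spaces. In $L^p$ with $p<\infty$, the constructible cones of Jadamba, Khan and Sama turn out to have the reduction property, and hence have no rate. For $1<p<\infty$, nested halving partitions and a nonzero optimal slack, $o(\varepsilon^{-p})$ constraints are active, and this is sharp. From a suitable initial mesh, every cutting-plane rule finds the exact regularized solution with $O(\varepsilon^{-p}|\log\varepsilon|^p)$ cuts.

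## 1. Introduction

Fix a real Banach space $Y$ and a closed convex cone $K\ne\{0\}$ in $Y$ that admits a strictly positive functional $\beta\in Y^*$, $\|\beta\|=1$. By a *problem* we mean a feasible program
$$\text{Minimize } J(u):=\tfrac12\|Su-z_d\|_V^2+\tfrac\kappa2\|u-u_d\|_U^2\quad\text{subject to } w-Gu\in K. \tag{1.1}$$
The Hilbert spaces $U,V$, the bounded operators $S,G$ and the data $\kappa>0,z_d,u_d,w$ are arbitrary.

A *family of dilating cones* $\{\mathcal K_\varepsilon\}_{0<\varepsilon<1}$ consists of closed convex pointed cones with $K\setminus\{0\}\subset\operatorname{int}\mathcal K_\varepsilon$ and $\bigcap_\varepsilon\mathcal K_\varepsilon=K$. The conical regularization of Khan and Sama [16] is
$$\text{Minimize } J(u)\quad\text{subject to } w-Gu\in\mathcal K_\varepsilon. \tag{1.2}$$
Let $\bar u$ and $u_\varepsilon$ solve (1.1) and (1.2), with slacks $\bar s=w-G\bar u$ and $s_\varepsilon=w-Gu_\varepsilon$. A *multiplier* of (1.2) is a functional $\mu\in\mathcal K_\varepsilon^*$ with $DJ(u_\varepsilon)+\mu\circ G=0$ and $\mu(s_\varepsilon)=0$. Multipliers exist under the usual assumption
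$$\bar s\neq0. \tag{1.3}$$
Problem (1.1) is *regular* if it has a multiplier in $K^*$ in the same sense.

The first family used in this way was that of Henig [11] and Borwein and Zhuang [3]. Building on the halfspace decoupling of [12], Jadamba, Khan and Sama [14] took a *representation* $K=\{y:\lambda_i(y)\ge0\ \forall i\in\mathbb N\}$ and introduced the constructible cones
$$C_\varepsilon=\{y:\lambda_{i,\varepsilon}(y)\ge0\ \forall i\},\qquad \lambda_{i,\varepsilon}=\varepsilon\beta+(1-\varepsilon)\lambda_i . \tag{1.4}$$
They normalize $\|\lambda_i\|=1$, while we only require $\|\lambda_i\|\le1$.

For Henig cones, they proved that every regular problem satisfying (1.3) has error $O(\sqrt\varepsilon)$ and bounded regularized multipliers [14, Theorem 3.3 and its proof]. They proposed $C_\varepsilon$ as easier to compute with, but their corresponding results for it assume a Slater point [14, Theorem 3.8, Corollary 3.10]. No such point exists in $L^p$ for $p<\infty$. Further error and stability estimates for these schemes appear in [13, 17].

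In this work we ask whether a dilating family can be both computable and stable. We call a family *finitely reducible* if (1.2) can always be replaced, with no error, by finitely many constraints from a fixed countable list (Definition 2.1). We say that it *has a rate* if there is a positive function $\omega(\varepsilon)\to0$ such that $\|u_\varepsilon-\bar u\|=O(\omega(\varepsilon))$ for every regular problem. The implied constant may depend on the problem.

The answer depends on the geometry of $Y$. If $K$ is normal, a finitely reducible family with a rate can exist only when $Y$ is separable and isomorphically polyhedral (Theorem 3.1). In that case we construct one with rate $\sqrt\varepsilon$ for three classes of cones (Theorem 3.2). We do not know whether this converse holds for every normal cone.

We then turn to $L^p$. For $p<\infty$, the family of [14] is finitely reducible, although it is defined by infinitely many integral constraints (Theorem 4.2). For $1<p<\infty$ and nested halving partitions, we bound the number of active constraints and the number of cuts needed to find them (Theorems 4.2 and 4.3). These bounds assume (1.3) but no smoothness, and their exponent $p$ is optimal and independent of the dimension (Proposition 5.1). On the other hand, every nested finitely reducible family for $L^p_+$ has unbounded multipliers on some regular problem (Theorem 4.4). Thus the Slater hypothesis in the two results of [14] cannot be dropped, and no change of representation that keeps finite reducibility can remove the defect.

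To our knowledge, finite reducibility of dilating cones has not been studied before. Locally polyhedral inequality systems in finite dimensions are treated in [1]. The bounds of [4] for exact solution with a separation oracle depend on the dimension and on a condition number. Our Banach space tools come from Fonf [6, 7], Hájek [10], Deville, Fonf and Hájek [5], and Fonf, Smith and Troyanski [9].

We end with notation. The closed unit ball of $Y$ is $B_Y$, and $\tau=\varepsilon/(1-\varepsilon)$. The cone $K$ is *normal* if $0\le_Kx\le_Ky$ implies $\|x\|\le c\|y\|$; by Krein's theorem this is equivalent to $Y^*=K^*-K^*$. A norm is *polyhedral* if all finite-dimensional sections of its ball are polytopes, and $Y$ is *isomorphically polyhedral* if it has such an equivalent norm. If $u$ minimizes $J$ on a convex set containing $v$, then
$$\tfrac\kappa2\|v-u\|^2\le J(v)-J(u). \tag{1.5}$$

## 2. Finitely reducible dilating cones

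**Definition 2.1.** A dilating cone $\mathcal K$ is *finitely reducible* if $\mathcal K=\{y:a_i(y)\ge0\ \forall i\in\mathbb N\}$ for nonzero $a_i\in Y^*$ with the following property. For every problem satisfying (1.3), the minimizer of $J$ subject to $w-Gu\in\mathcal K$ is also the minimizer subject to finitely many of the constraints $a_i(w-Gu)\ge0$. A family is finitely reducible if each of its cones is.

**Lemma 2.2.** *The cones (1.4) form a family of dilating cones that increases with $\varepsilon$. It is finitely reducible if*
$$\limsup_i\,(-\lambda_i(y))<\sup_i\,(-\lambda_i(y))\quad\text{for every }y\notin K. \tag{2.1}$$
*In that case, under (1.3), finitely many constraints are active at $u_\varepsilon$. They alone determine $u_\varepsilon$, and a nonnegative combination of the active $\lambda_{i,\varepsilon}$ is a multiplier.*

*Proof.* As in [14, Theorem 2.4], if $y\in C_\varepsilon$ and $\beta(y)\le0$, then $y\in K$ and so $y=0$. Hence the cones are pointed and increasing. Their intersection is $K$, and
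$$y+\varepsilon\beta(y)B_Y\subset C_\varepsilon\quad\text{for } y\in K. \tag{2.2}$$

Assume (1.3). Then $s_\varepsilon\ne0$, since otherwise $u_\varepsilon$ is feasible for (1.1) and equals $\bar u$. We claim that $\liminf_i\lambda_{i,\varepsilon}(s_\varepsilon)>0$. This is clear if $s_\varepsilon\in K$. Otherwise it follows from (2.1), because $\sup_i(-\lambda_i(s_\varepsilon))\le\tau\beta(s_\varepsilon)$.

Since $\|\lambda_{i,\varepsilon}\|\le1$, the active set is finite and all the other constraints hold on a common neighborhood of $u_\varepsilon$. Thus $u_\varepsilon$ is a local, hence global, minimizer under the active constraints. The KKT theorem for finitely many affine constraints gives the multiplier. $\square$

Condition (2.1) holds whenever $\lambda_i\to0$ weak*. Replacing $\lambda_i$ by $\lambda_i/i$ therefore always produces a finitely reducible family. The difficulty is to keep a rate as well.

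By a *gauge* we mean a continuous nonnegative sublinear function on $Y$. We call a gauge $\phi$ *tame* if there is a norm $\sigma$-compact set $M\subset Y^*$ such that, for each $y$, some $f\in M$ satisfies $f\le\phi$ and $f(y)=\phi(y)$. Sums of tame gauges are tame. So is any gauge that is the supremum of a sequence of tame gauges, provided the supremum is attained wherever it is positive. The next lemma uses a familiar rescaling device from renorming theory; compare [9, Lemma 2.4].

**Lemma 2.3.** (i) *Let $\sigma$ be a gauge, and let $\phi_m\le c\|\cdot\|$ be tame gauges with $\phi_m(y)=\sigma(y)+O(4^{-m})$ for each $y$. Then $\phi=\sup_m(1+2^{-m})\phi_m$ is a tame gauge and $\phi\ge\sigma$.*

(ii) *For every tame gauge $\phi$ there are functionals $f_i\le2\phi$ such that*
$$\limsup_if_i(y)\le\phi(y)<\sup_if_i(y)\quad\text{whenever }\phi(y)>0.$$

*Proof.* (i) The numbers $(1+2^{-m})\phi_m(y)$ tend to $\sigma(y)$, and they eventually exceed it if $\sigma(y)>0$. So their supremum is attained whenever it is positive.

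(ii) Write $\{f\in M:f\le\phi\}$ as an increasing union of nonempty compact sets $M_m$, and take a finite $4^{-m}$-net $F_m\subset M_m$. List the sets $(1+2^{-m})F_m$ one after another. The first inequality is immediate. For large $m$, some $f\in F_m$ has $f(y)\ge\phi(y)-4^{-m}\|y\|$, which gives the second. $\square$

The following proposition is known [6, 7, 10]. We recall the argument because we need its details.

**Proposition 2.4.** *$Y$ has an equivalent tame norm if and only if it is separable and isomorphically polyhedral. In that case $Y^*$ is separable. Moreover, $Y$ has an equivalent norm $\|y\|_0=\max_i|f_i(y)|$ whose norm-attaining functionals all lie in $\operatorname{span}\{f_i\}$.*

*Proof.* Apply Lemma 2.3(ii) to a tame norm and put $\|y\|_0=\sup_i|f_i(y)|$. Near each $y\neq0$ this is the maximum of finitely many $|f_i|$. Hence the norm is polyhedral, and its norm-attaining functionals lie in $\operatorname{span}\{f_i\}$. By the Bishop–Phelps theorem, $Y^*$ is separable, and so is $Y$.

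Conversely, for a polyhedral norm on a separable space there is a countable set of unit functionals containing a norming functional for every vector [7, Theorem 1.4]; see also [2, Theorem 1.9]. Such a norm is tame. $\square$

Every infinite-dimensional isomorphically polyhedral space contains $c_0$ [6, 8]. Consequently no infinite-dimensional reflexive space and no infinite-dimensional $L^p$ space, $1\le p\le\infty$, has an equivalent tame norm.

**Lemma 2.5.** *Let $\mathcal K$ be a finitely reducible dilating cone and let $e\in K\setminus\{0\}$. Then*
$$\|y\|_{\mathcal K}=\inf\{t>0:te\pm y\in\mathcal K\}$$
*is a continuous tame norm.*

*Proof.* Let $y\ne0$ be a boundary point of $\mathcal K$. Consider the problem with $U=\mathbb R$, $J(u)=\frac12(u+1)^2$ and slack $y+u(e-y)$. Since $e\in\operatorname{int}\mathcal K$, no $u<0$ has its slack in $\mathcal K$, so the regularized solution is $0$. The original solution lies in $[0,1]$, and its slack is nonzero because $\mathcal K$ is pointed. As $J'(0)\ne0$, a finite subsystem with solution $0$ must contain an active constraint. Hence $a_i(y)=0$ for some $i$.

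Now $a_i(e)>0$ for all $i$, and $\|y\|_{\mathcal K}=\sup_i|a_i(y)|/a_i(e)$ is a continuous norm. If $\|y\|_{\mathcal K}=1$, one of the points $e\pm y$ lies on the boundary of $\mathcal K$. Whether or not that point is zero, some $a_i$ annihilates it. So the supremum is attained. $\square$

## 3. Stability estimates

Our negative results use the following test problems. Given a bounded operator $T:\ell^2\to Y$, a point $s\in K$, and $\mu\in K^*$ with $\mu(s)=0$, consider
$$\text{Minimize }\tfrac12\|u+T^*\mu\|^2\quad\text{subject to } s+Tu\in K. \tag{3.1}$$
This is (1.1) with $S=0$, $G=-T$ and $w=s$. It is regular with multiplier $\mu$, solution $\bar u=0$ and slack $\bar s=s$.

### 3.1. Spaces that are not polyhedral

**Theorem 3.1.** *Let $K$ be normal, and suppose that $Y$ is not both separable and isomorphically polyhedral. Let $\{\mathcal K_\varepsilon\}$ be any finitely reducible family and let $\omega>0$ satisfy $\omega(\varepsilon)\to0$. Then there is a regular problem with $G$ compact such that*
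$$\limsup_{\varepsilon\to0}\frac{\|u_\varepsilon-\bar u\|}{\omega(\varepsilon)}=\infty .$$
*The problem can be chosen to satisfy (1.3) if $Y$ is reflexive, if $K$ is the positive cone of a Banach lattice $Y$, or if $\operatorname{int}K\ne\emptyset$. In the last case it can also be chosen to have a Slater point.*

*Proof.* Fix $e\in K$ with $\beta(e)=1$, taking $e\in\operatorname{int}K$ if possible. Choose $\varepsilon_m\downarrow0$ with $\omega(\varepsilon_m)\le64^{-m}$. Write $\mathcal K_m=\mathcal K_{\varepsilon_m}$ and $\|\cdot\|_m=\|\cdot\|_{\mathcal K_m}$.

For the general assertion, let $\Sigma=K^*$. For the three special cases, let $\Sigma$ be the set of those $\mu\in K^*$ that vanish at some $s\in K\setminus\{0\}$. Suppose that no problem as in the statement exists.

*Step 1: $\operatorname{dist}(\mu,\mathcal K_m^*)=O(4^{-m})$ for every $\mu\in\Sigma$.* By the Hahn–Banach theorem,
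$$d_m:=\operatorname{dist}(\mu,\mathcal K_m^*)=\sup\{-\mu(y):y\in\mathcal K_m\cap B_Y\}.$$
Choose $y_m\in\mathcal K_m\cap B_Y$ with $-\mu(y_m)\ge d_m/2$, and define the compact operator
$$Tu=u_0e+\sum_{m\ge1}2^{-m}u_my_m .$$
Consider (3.1), with $s=0$ for the general assertion and $s\ne0$ in the special cases. The slack $s+e$ is attained, so there is a Slater point if $e\in\operatorname{int}K$. By our supposition, $\|u_{\varepsilon_m}\|=O(64^{-m})$.

Put $t=-2^{-m}\mu(y_m)\ge0$. The vector whose only nonzero coordinate is $u_m=t$ is feasible for $\mathcal K_m$, and its value is $J(0)-t^2/2$. Therefore
$$\tfrac18\,4^{-m}d_m^2\le J(0)-J(u_{\varepsilon_m})\le\|T^*\mu\|\,\|u_{\varepsilon_m}\|=O(64^{-m}),$$
which proves the claim. For $\mu\in\Sigma$, we fix $\nu_m\in\mathcal K_m^*$ with $\|\nu_m-\mu\|=O(4^{-m})$.

*Step 2: $\Sigma\cup\{\beta\}$ does not span $Y^*$.* By Lemma 2.5 and Proposition 2.4, no $\|\cdot\|_m$ is an equivalent norm on $Y$. It is then not equivalent on the hyperplane $\ker\beta$ either. Choose $x_m\in\ker\beta$ with $\|x_m\|=1$ and $\|x_m\|_m\le4^{-m}$. For $\mu\in\Sigma$,
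$$|\mu(x_m)|\le\nu_m(e)\|x_m\|_m+\|\mu-\nu_m\|=O(4^{-m}).$$
If $\Sigma\cup\{\beta\}$ spanned $Y^*$, the sequence $4^mx_m$ would be weakly bounded, hence bounded, which it is not. Since $K^*-K^*=Y^*$, this contradiction proves the general assertion.

*Step 3: lattices and reflexive spaces.* We show that $\Sigma\cup\{\beta\}$ spans $Y^*$ in both cases, contradicting Step 2.

Let $Y$ be a Banach lattice. It is infinite-dimensional, so it contains disjoint nonzero $x,x'\in K$. For $\mu\in K^*$, the formula $\mu_1(y)=\sup_n\mu(y\wedge nx)$, $y\in K$, defines a functional with $0\le\mu_1\le\mu$. We have $\mu_1(x')=0$ and $(\mu-\mu_1)(x)=0$. Thus $K^*=\Sigma+\Sigma$.

Let $Y$ be reflexive, and put $\rho=\operatorname{dist}(\cdot,K)$ and
$$W=\{y\in\ker\beta:\rho(e\pm y)\le\tfrac12\}.$$
For $\mu\in K^*$ we have $|\mu|\le\mu(e)+\|\mu\|/2$ on $W$, so $W$ is bounded. Any $f\in Y^*$ therefore attains its maximum over $W$ at some $y$. Both inequalities defining $W$ are strict at $0$. By the convex multiplier rule, $f$ is a linear combination of $\beta$ and of subgradients of $\rho$ at the two points $e\pm y$.

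Let $g$ be such a subgradient at $z=e\pm y$, and let $k$ be a point of $K$ nearest to $z$. Then $-g\in K^*$ and $g(k)\ge g(z)-\|z-k\|=0$, so $g(k)=0$. Also $\beta(k)\ge\frac12$, so $k\neq0$. Hence $-g\in\Sigma$.

*Step 4: solid cones.* The norm $\|y\|_K=\inf\{t>0:te\pm y\in K\}$ is now equivalent to the given one, and $\|\cdot\|_m\le\|\cdot\|_K$. Equality holds on $\mathbb Re$.

Let $\|y\|_K=1$ and $y\ne\pm e$. After a change of sign, $e-y$ is a nonzero boundary point of $K$. So some $\mu\in\Sigma$ has $\mu(e)=\mu(y)=1$, and
$$1\ge\|y\|_m\ge\nu_m(y)/\nu_m(e)=1+O(4^{-m}).$$
By Lemma 2.3(i), $\sup_m(1+2^{-m})\|\cdot\|_m$ is an equivalent tame norm. This contradicts Proposition 2.4. $\square$

### 3.2. Polyhedral spaces

**Theorem 3.2.** *Let $Y$ be separable and isomorphically polyhedral, and assume one of the following:*

(a) *$K$ has a bounded base, that is, some $\beta_0\in Y^*$ satisfies $\beta_0(k)\ge\|k\|$ on $K$;*

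(b) *$K$ is the positive cone of an unconditional basis of $Y$;*

(c) *$Y=C(X)$ for a compact space $X$, and $K$ is its cone of nonnegative functions.*

*Then $K$ has a representation for which $\{C_\varepsilon\}$ is finitely reducible and every regular problem satisfies $\|u_\varepsilon-\bar u\|=O(\sqrt\varepsilon)$. If such a problem satisfies (1.3), its regularized multipliers are bounded as $\varepsilon\to0$.*

*Proof.* We claim that there are a tame gauge $\phi$ and $c>0$ with
$$\phi=0\text{ on }-K,\qquad\phi(-y)\ge c\operatorname{dist}(y,K)\quad\text{for all }y. \tag{3.2}$$

Assume this for the moment. The functionals of Lemma 2.3(ii) lie in $K^*$. After multiplication by a common constant, they form a representation with $\|\lambda_i\|\le1$ that satisfies (2.1) and $\operatorname{dist}(y,K)\le c'\sup_i(-\lambda_i(y))$ for $y\notin K$. Hence $\{C_\varepsilon\}$ is finitely reducible, and $\operatorname{dist}(y,K)\le c'\tau\|y\|$ on $C_\varepsilon$.

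Let $\mu$ be a multiplier of (1.1). The slacks $s_\varepsilon$ are bounded, so (1.5) and convexity give
$$\tfrac\kappa2\|u_\varepsilon-\bar u\|^2\le J(\bar u)-J(u_\varepsilon)\le-\mu(s_\varepsilon)\le\|\mu\|\operatorname{dist}(s_\varepsilon,K)=O(\varepsilon).$$
If $\mu_\varepsilon$ is a multiplier of (1.2), then (2.2) gives
$$\varepsilon\beta(\bar s)\|\mu_\varepsilon\|\le\mu_\varepsilon(\bar s)=DJ(u_\varepsilon)(\bar u-u_\varepsilon)\le J(\bar u)-J(u_\varepsilon)=O(\varepsilon).$$

It remains to prove (3.2), which is unaffected by equivalent renorming.

(a) We adapt the approximation argument of [5]. Give $Y$ the norm $\|\cdot\|_0$ of Proposition 2.4, rescaling $\beta_0$ accordingly. Let $E_n$ be increasing finite-dimensional subspaces with dense union, and put $\rho_n=\operatorname{dist}(\cdot,E_n)$. Then $\rho_n\to0$ pointwise.

Each $\rho_n$ is tame. Indeed, let $x\in E_n$ be nearest to $y\notin E_n$. A unit functional that vanishes on $E_n$ and equals $\rho_n(y)$ at $y$ attains its norm on $y-x$. So it lies in $\operatorname{span}\{f_i\}$.

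Put $A=K^*\cap B_{Y^*}$ and $\sigma(y)=\max_{a\in A}a(y)=\operatorname{dist}(-y,K)$. Fix $\delta>0$. Since $Y^*$ is separable, $A=\bigcup_nA_n$ with nonempty sets $A_n$ of diameter at most $\delta$. Choose a finite $F_n\subset A_n$ whose restrictions to $E_n$ form a $\delta/n$-net for the restrictions of $A_n$. Define the tame gauges
$$\psi_n(y)=\max_{g\in F_n\cup\{0\}}g(y)+\delta\rho_n(y)+3\delta\|y\|/n .$$
A point of $E_n$ nearest to $y$ has norm at most $2\|y\|$. Hence for every $a\in A_n$ there is $g\in F_n$ with
$$(a-g)(y)\le\delta\rho_n(y)+2\delta\|y\|/n.$$
For $y\ne0$ it follows that
$$\limsup_n\psi_n(y)\le\sigma(y)<\psi(y):=\sup_n\psi_n(y)\le\sigma(y)+4\delta\|y\|.$$
The supremum is therefore attained, and $\psi$ is tame.

The gauge $\max\{0,\psi+4\delta\beta_0\}$ is tame and vanishes on $-K$. It differs from $\sigma$ by at most $4\delta(1+\|\beta_0\|)\|\cdot\|$. Taking $\delta=4^{-m}$ and applying Lemma 2.3(i), we obtain (3.2).

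(b) Use the lattice operations of the basis, and let $f_i$ be as in Proposition 2.4. Put
$$\phi(y)=\sup_i|f_i|(y^+)=\sup\{\|z\|_0:-y^+\le_Kz\le_Ky^+\}.$$
This gauge satisfies (3.2). Order intervals of $Y$ are compact, so the second supremum is attained, and hence so is the first.

Since $Y^*$ is separable, the basis is shrinking by James's theorem, and order intervals of $Y^*$ are norm compact. Thus each gauge $|f_i|(y^+)=\max\{g(y):0\le g\le|f_i|\}$ is tame, and so is $\phi$.

(c) Separability of $Y^*$ forces $X$ to be countable. Take $\phi(y)=\max_Xy^+$. $\square$

The cones in (a)–(c) are normal, so the two theorems combine as follows.

**Corollary 3.3.** *A cone of type (a), (b) or (c) has a finitely reducible family of dilating cones with a rate if and only if $Y$ is separable and isomorphically polyhedral. The rate can then be taken to be $\sqrt\varepsilon$.*

For example, such a family exists for the positive cones of $c_0$ and of the space of convergent sequences. None exists for the positive cones of $C[0,1]$ or $\ell^p$, or for the infinite-dimensional Lorentz cone.

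## 4. Application to $L^p$-constrained optimization problems

Let $\Omega\subset\mathbb R^n$ be a bounded convex domain, scaled so that $|\Omega|=1$. Take $Y=L^p(\Omega)$, $K=L^p_+(\Omega)$, $\beta(f)=\int_\Omega f$ and $1/p+1/q=1$.

### 4.1. Exact finite reduction for $p<\infty$

Let $\mathcal D_0,\mathcal D_1,\dots$ be finite convex partitions of $\Omega$ whose diameters tend to zero, and let $\mathcal D=\bigcup_k\mathcal D_k$. The representation of [14, Section 4.1] is $\lambda_\Delta(f)=|\Delta|^{-1/q}\int_\Delta f$. The regularized constraints are
$$\lambda_\Delta(w-Gu)\ge-\tau\,\beta(w-Gu)\quad\text{for every }\Delta\in\mathcal D. \tag{4.1}$$

Let $u_{k,\varepsilon}$ minimize $J$ under the constraints for $\mathcal D_0\cup\dots\cup\mathcal D_k$ only. Then $J(u_{k,\varepsilon})\le J(u_\varepsilon)\le J(\bar u)$. Every weak cluster point of $u_{k,\varepsilon}$ as $k\to\infty$ and $\varepsilon\to0$ is feasible for (1.1). By weak lower semicontinuity,
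$$J(u_{k,\varepsilon})\to J(\bar u)\quad\text{as }k\to\infty,\ \varepsilon\to0. \tag{4.2}$$
By (1.5), it follows that $u_\varepsilon\to\bar u$.

We call the partitions *halving* if every cell of $\mathcal D_{k+1}$ lies in a cell of $\mathcal D_k$ of at least twice its measure. Dyadic cubes and repeated bisection are examples. The next estimate is of a type familiar in harmonic analysis; compare [18].

**Lemma 4.1.** *Let $1<p<\infty$ and let the partitions be halving. For $f\in L^p(\Omega)$, $t>0$ and distinct cells $Q_1,\dots,Q_N$,*
$$\#\{\Delta:|\lambda_\Delta(f)|\ge t\}\le2q^p\|f\|_p^p\,t^{-p},\qquad\sum_{j=1}^N|\lambda_{Q_j}(f)|\le2q^2N^{1/q}\|f\|_p .$$

*Proof.* Let $Mf(x)$ be the supremum of the averages of $|f|$ over cells containing $x$. If $|\lambda_\Delta(f)|\ge t$, then $|\Delta|^{-1}\le(Mf/t)^p$ on $\Delta$. By the halving property, the sum of $|\Delta|^{-1}1_\Delta$ over all such cells is at most $2(Mf/t)^p$ almost everywhere. Integration and Doob's inequality $\|Mf\|_p\le q\|f\|_p$ give the first bound.

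The $j$-th largest of the numbers $|\lambda_\Delta(f)|$ is therefore at most $2q\|f\|_pj^{-1/p}$. Summing over $j\le N$ gives the second bound. $\square$

**Theorem 4.2.** *For $1\le p<\infty$, the family defined by (4.1) is finitely reducible. Under (1.3), the regularized problem has a multiplier that is a step function. If moreover $p>1$ and the partitions are halving, the number $N(\varepsilon)$ of active cells satisfies*
$$N(\varepsilon)\le2q^p\Big(\frac{\|s_\varepsilon^-\|_p}{\tau\,\beta(s_\varepsilon)}\Big)^p=o(\varepsilon^{-p}).$$

*Proof.* Since $p<\infty$, we have $|\lambda_\Delta(f)|\le\|f\|_{L^p(\Delta)}\to0$ as $|\Delta|\to0$. Hence (2.1) holds, and Lemma 2.2 gives the first two assertions.

An active cell satisfies $\lambda_\Delta(s_\varepsilon^-)\ge\tau\beta(s_\varepsilon)$, so Lemma 4.1 gives the bound. Finally, $s_\varepsilon\to\bar s$ implies $\|s_\varepsilon^-\|_p\to0$ and $\beta(s_\varepsilon)\to\beta(\bar s)>0$. $\square$

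The active cells need not be known in advance. Consider the cutting-plane method [15], started from the constraints for $\mathcal D_0\cup\dots\cup\mathcal D_{k_0}$. At each step it minimizes $J$ under the current constraints and adds one violated constraint from (4.1). It stops when none is violated, and its iterate is then exactly $u_\varepsilon$.

**Theorem 4.3.** *Let $1<p<\infty$, let the partitions be halving, and assume (1.3). There are $k_0$ and $\varepsilon_0>0$, depending on the problem, with the following property. For $\varepsilon\le\varepsilon_0$ and any rule for choosing the violated constraint, the method stops after at most*
$$c_p\,\varepsilon^{-p}|\log\varepsilon|^p\ \text{ cuts if }p\le2,\qquad c_p\,\varepsilon^{-p}\ \text{ cuts if }p>2 .$$
*The constant $c_p$ depends only on $p$.*

*Proof.* Put $b=\beta(\bar s)/2$ and choose $r>0$ with $r\|G\|\le b$. By (4.2), choose $k_0$ and $\varepsilon_0\le\frac12$ such that $J(\bar u)-J(u_{k_0,\varepsilon})\le\kappa r^2/2$ for $\varepsilon\le\varepsilon_0$.

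Suppose that at least $N$ cuts are made. List the first $N$ iterates in reverse order as $x_1,\dots,x_N$, and put $x_0=\bar u$. Let $Q_j$ be the cell added at $x_j$; these cells are distinct. For $i\le j$, the point $x_i$ is feasible for the subproblem solved by $x_j$. Hence
$$\tfrac\kappa2\|x_i-x_j\|^2\le J(x_i)-J(x_j). \tag{4.3}$$
In particular $\|x_j-x_0\|\le r$, and so $\beta(w-Gx_j)\ge b$. The constraint for $Q_j$ is violated at $x_j$, while $\lambda_{Q_j}(\bar s)\ge0$. Therefore
$$\lambda_{Q_j}(G(x_j-x_0))>\tau b. \tag{4.4}$$

We now use the dyadic chaining of the Rademacher–Menshov theorem. For $0\le\ell\le\log_2N$ and $1\le i\le N/2^\ell$, put
$$z_{\ell,i}=x_{i2^\ell}-x_{(i-1)2^\ell},\qquad B_{\ell,i}=\{j\le N:\lfloor j/2^\ell\rfloor=i\}.$$
By (4.3), $\sum_i\|z_{\ell,i}\|^2\le r^2$ for each $\ell$. The binary expansion of $j$ writes $x_j-x_0$ as the sum of those $z_{\ell,i}$ with $j\in B_{\ell,i}$ and $i$ odd. Summing (4.4) over $j$ gives
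$$N\tau b\le\sum_\ell R_\ell,\qquad R_\ell:=\sum_i\sum_{j\in B_{\ell,i}}|\lambda_{Q_j}(Gz_{\ell,i})|. \tag{4.5}$$

Let $\xi_i$ be independent random signs. For real numbers $\alpha_i$ we have $\max_i|\alpha_i|\le\mathbb E|\sum_i\xi_i\alpha_i|$. Since $U$ is a Hilbert space, $\mathbb E\|\sum_i\xi_iz_{\ell,i}\|\le r$. Lemma 4.1 thus yields
$$R_\ell\le\mathbb E\sum_{j=1}^N\Big|\lambda_{Q_j}\Big(G\sum_i\xi_iz_{\ell,i}\Big)\Big|\le2q^2N^{1/q}b .$$
By (4.5), $\varepsilon N^{1/p}\le2q^2(1+\log_2N)$. This implies $\log N\le c_p|\log\varepsilon|$, and then the first bound.

For $p>2$, apply Lemma 4.1 to each $B_{\ell,i}$, which has at most $2^\ell$ elements. With the Cauchy–Schwarz inequality, this gives
$$R_\ell\le2q^2\,2^{\ell/q}(N/2^\ell)^{1/2}b .$$
Since $1/q>1/2$, summing over $\ell$ gives $\sum_\ell R_\ell\le c_pN^{1/q}b$. The second bound follows from (4.5). $\square$

### 4.2. The cost of finite reduction for $1\le p\le\infty$

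By Theorem 3.1, no finitely reducible family for $L^p_+$ has a rate, even on regular problems satisfying (1.3). For nested families, the characterization of regularity by bounded multipliers fails as well.

**Theorem 4.4.** *Let $1\le p\le\infty$, and let $\{\mathcal K_\varepsilon\}$ be a finitely reducible family for $L^p_+(\Omega)$ that increases with $\varepsilon$. There are a regular problem satisfying (1.3) and a sequence $\varepsilon_m\to0$ such that every multiplier of (1.2) at $\varepsilon_m$ has norm at least $2^{m-1}$.*

*Proof.* Take disjoint sets $\Omega_0,\Omega_1,\ldots\subset\Omega$ of positive measure, and put $s=1_{\Omega_0}$. For $m\ge1$, choose $x_m\in K$ and $x_m^*\in K^*$, both of norm one and supported in $\Omega_m$, with $x_m^*(x_m)=1$. By the bipolar theorem, the convex cone $\bigcup_\varepsilon\mathcal K_\varepsilon^*$ is weak* dense in $K^*$.

We construct $\eta_m,\theta_m,\varepsilon_m,\nu_m,y_m,z_m,\mu_m$ by induction on $m\ge1$.

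First choose $0<\eta_m\le2^{-m}$ such that
$$3\eta_m(\|\nu_j\|+1)\le2^{-m}\theta_j\quad\text{for all }j<m, \tag{4.6}$$
and put $\theta_m=2^{-m-4}\eta_m$.

Next approximate $\sum_{j<m}2^{-j}\mu_j+2^mx_m^*\in K^*$ in the weak* topology. This gives $\varepsilon_m<1/m$ and $\nu_m\in\mathcal K_{\varepsilon_m}^*$ with
$$\nu_m(s)\le\theta_m^2,\qquad\sum_{j<m}|\nu_m(z_j)-2^{-j}|+|\nu_m(4^{-m}x_m)-2^{-m}|\le\theta_m. \tag{4.7}$$

By Lemma 2.5 with $e=s$, the norm $\|\cdot\|_{\mathcal K_{\varepsilon_m}}$ is tame on $L^p(\Omega_m)$, so it is not equivalent to $\|\cdot\|_p$ there. We may therefore choose $y_m\in L^p(\Omega_m)$ with $\|y_m\|_p=2$ and $s\pm y_m\in\mathcal K_{\varepsilon_m}$. Thus
$$|\nu(y_m)|\le\nu(s)\quad\text{for all }\nu\in\mathcal K_{\varepsilon_m}^*. \tag{4.8}$$
After a change of sign, $\|y_m^+\|_p\ge1$. Put $z_m=y_m+4^{-m}x_m$, so that $\|z_m\|_p\le3$ and $\|z_m^+\|_p\ge1$. Finally choose $\mu_m\in K^*$, supported in $\Omega_m$, with $\|\mu_m\|\le1$ and $\mu_m(z_m)=1$. This completes the induction.

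Consider (3.1) with $\mu=\sum_m2^{-m}\mu_m$ and $Tu=\sum_m\eta_mu_mz_m$. We have $\|\mu\|\le1$, $\mu(s)=0$, $\mu(z_m)=2^{-m}$ and $\|T^*\mu\|\le1$. By (4.6)–(4.8),
$$\|T^*(\nu_m-\mu)\|\le\sum_j\eta_j|(\nu_m-\mu)(z_j)|\le3\theta_m .$$
Write $u=u_{\varepsilon_m}$. Since $0$ is feasible, $\langle u+T^*\mu,u\rangle\le0$. Also $\nu_m(s+Tu)\ge0$. Hence
$$\|u\|^2\le-\mu(Tu)\le\nu_m(s)+(\nu_m-\mu)(Tu)\le\theta_m^2+3\theta_m\|u\|,$$
and so $\|u\|\le4\theta_m=2^{-m-2}\eta_m$.

Let $\nu$ be any multiplier at $\varepsilon_m$. Then $T^*\nu=u+T^*\mu$ and $\nu(s+Tu)=0$. These identities give
$$\nu(z_m)=2^{-m}+u_m/\eta_m\ge3\cdot2^{-m-2},\qquad\nu(s)=-\langle u+T^*\mu,u\rangle\le\|u\|\le2^{-m-2}.$$
By (4.8), $4^{-m}\nu(x_m)=\nu(z_m)-\nu(y_m)\ge2^{-m-1}$. Thus $\|\nu\|\ge2^{m-1}$. $\square$

## 5. An explicit example

We close by showing that the count in Theorem 4.2 is sharp, and hence that the exponent in Theorem 4.3 cannot be lowered. Let $\Omega=(0,1)$, let $\mathcal D$ be the dyadic intervals, and let $1\le p<\infty$.

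**Proposition 5.1.** *For every positive function $\omega(\varepsilon)\to0$, there are a regular problem satisfying (1.3) and a sequence $\varepsilon_m\to0$ such that every subsystem of (4.1) at $\varepsilon_m$ with solution $u_{\varepsilon_m}$ contains at least $\omega(\varepsilon_m)\varepsilon_m^{-p}$ constraints.*

*Proof.* For $m\ge1$, split $(2^{-m},2^{1-m})$ into $n_m$ equal intervals $I_{m,j}$, where $n_m$ is a power of two to be chosen. Put $a_m=2^{-m-1}$. The left half $L_{m,j}$ of $I_{m,j}$ has length $\ell_m=a_m/n_m$. Let $h_{m,j}$ equal $1$ on $L_{m,j}$, $-1$ on the right half, and $0$ elsewhere.

Let $U$ be the Hilbert space of arrays $u=(u_{m,j})$ with
$$\|u\|^2=\sum_m\Big(\hat u_m^2+\sum_j(u_{m,j}-\hat u_m)^2\Big)<\infty,\qquad\hat u_m=\frac1{n_m}\sum_ju_{m,j}.$$
Define
$$Gu=\sum_{m,j}u_{m,j}h_{m,j},\qquad w=1-\sum_{m,j}h_{m,j},\qquad J(u)=\tfrac12\|u-u_d\|^2,\qquad(u_d)_{m,j}=a_m .$$
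The operator $G$ is bounded because $|u_{m,j}|\le\sqrt2\|u\|$. The slack equals $-u_{m,j}$ on $L_{m,j}$ and $2+u_{m,j}$ on the right half of $I_{m,j}$. Hence $\bar u=0$ and $\bar s=w\ne0$. The indicator function of $\bigcup L_{m,j}$ is a multiplier.

The slack has mean $1$ on each $I_{m,j}$. Up to a null set, every dyadic interval is either a union of such intervals or contained in a half of one. So (4.1) reduces to
$$-2-\tau\ell_m^{-1/p}\le u_{m,j}\le\tau\ell_m^{-1/p},$$
and $(u_\varepsilon)_{m,j}=\min\{a_m,\tau\ell_m^{-1/p}\}$.

Define $\varepsilon_m$ by $\tau_m=\frac12a_m\ell_m^{1/p}$, so that $(u_{\varepsilon_m})_{m,j}=a_m/2$. If the constraint for $L_{m,j}$ is omitted, a small increase of $u_{m,j}$ preserves all the other constraints and lowers $J$. Thus all $n_m$ of these constraints are needed. Since $\tau_m\le2\varepsilon_m$,
$$n_m=a_m\Big(\frac{a_m}{2\tau_m}\Big)^p\ge4^{-p}a_m^{p+1}\varepsilon_m^{-p}.$$
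It remains to choose $n_m$ so large that $\omega(\varepsilon_m)\le4^{-p}a_m^{p+1}$. $\square$
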